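# Scale-free $H_2$ Almost State Synchronization with Graph-Uniform Local Accuracy: Solvability Conditions for Linear Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical non-introspective linear agents on fixed directed graphs with a spanning tree, controlled by strictly proper linear collaborative protocols. Known scale-free designs make the $H_2$ synchronization error small, but their parameter must be tuned to the graph. We give necessary and sufficient conditions on the agent model under which this tuning can be removed. Under these conditions, for each $\gamma>0$, one protocol keeps the $H_2$ norm of every agent's weighted disagreement with its neighbors at most $\gamma(d_i+\sqrt{d_i})$, where $d_i$ is the agent's weighted in-degree. The bound holds for all such graphs, of any size. If only our boundedness condition on the agent's disturbance response fails, we determine the optimal growth order of this error on directed paths. We also correct the known solvability conditions for the original problem, which wrongly exclude zeros on the imaginary axis.

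## I. Introduction

Synchronization of multi-agent systems (MAS) is a basic task in vehicle formations and sensor networks; see the survey [2]. For homogeneous networks, in which all agents share one model, it has been treated under both full-state and partial-state coupling, often with an additional exchange of protocol variables [3]. We consider non-introspective agents, which have only relative measurements.

With disturbances, the objective depends on the disturbance class. Disturbances of known frequency can be rejected exactly. Disturbances of finite power lead to $H_\infty$ almost synchronization [4]. White noise leads to $H_2$ almost synchronization, which was solved in [5] using bounds on the Laplacian.

The closest work is that of Liu, Saberi, Stoorvogel and Nojavanzadeh [1]. Their protocols depend only on the agent model and a parameter $\rho$, and on each fixed graph the $H_2$ error tends to zero as $\rho\to\infty$. However, the value of $\rho$ needed for a given accuracy depends on the graph. This tuning requirement is singled out as a drawback of $H_2$ almost synchronization in [6] and, in 2026, in [7]. Those papers turn to nonlinear adaptive protocols and bounded disturbances, and they measure each agent's weighted disagreement with its neighbors. They do not cover white noise or fixed linear protocols.

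Noise performance has also been analyzed for integrator agents on lattices [8], undirected graphs [9] and directed graphs [10]. Chains of double integrators are known to be string unstable even with communication [11].

In this paper we keep the protocol class of [1] and use the local error of [6], [7]. We obtain the following results.

1. We characterize the agents for which any local accuracy can be prescribed simultaneously for all directed graphs with a spanning tree (Theorems 1 and 2). The condition added by uniformity is boundedness of the agent's disturbance impulse response $e^{At}E$.
2. If the other conditions hold and this response grows like $t^{r-1}$ with $r\ge2$, the optimal local error on directed paths of $N$ agents has order $N^{r-3/2}$ (Theorem 2).
3. The minimum-phase and left-invertibility condition, stated to be necessary in [1, Theorem 2], is not necessary. We give the exact condition (Theorem 2).
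4. Without the matching and zero conditions, the best uniform level at agents of in-degree at least one equals the optimal $H_2$ cost of a single introspective agent (Corollary 1).

The main tool is Lemma 1, an inequality for arbitrary directed Laplacians that is, to our knowledge, new. Our protocol architecture extends that of [1]. The use of distinct consensus gains along a Jordan chain is inspired by the serial consensus of Hansson and Tegling [12].

### Notations and Background

For vectors, $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell_1$ norms. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $^+$ denotes the pseudoinverse. The $i$-th unit row is $\mathbf e_i$. A row $c$ is *zero-sum* if it is real and $c\mathbf 1=0$.

The $H_2$ norm of a strictly proper transfer matrix is the $L_2$ norm of its impulse response, and is infinite in the unstable case. We use
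$$\|G_1G_2\|_{H_2}\le\|G_1\|_{H_\infty}\|G_2\|_{H_2},\qquad \|G(s)\|\le \frac{\|G\|_{H_2}}{\sqrt{2\operatorname{Re}s}}\quad(\operatorname{Re}s>0).\tag{1}$$
The first inequality also holds with the two norms on its right exchanged.

A graph on $N\ge2$ nodes has weights $a_{ij}\ge0$, with $a_{ii}=0$, and in-degrees $d_i=\sum_ja_{ij}$. Its Laplacian is $L=\operatorname{diag}(d_i)-[a_{ij}]$. The $i$-th row $\ell_i$ of $L$ satisfies $d_i\le|\ell_i|\le\sqrt2\,d_i$. The *directed path* has $a_{i,i-1}=1$ for $2\le i\le N$ and no other edges.

Let $\mathbb G$ be the set of all graphs, of all sizes, that contain a directed spanning tree. For such a graph, the map induced by $L$ on $\mathbb R^N/\operatorname{span}\mathbf 1$ has all its eigenvalues in the open right half plane. Hence, for zero-sum $c$, the quantities
$$\mathcal R(c)=\int_0^\infty|ce^{-Lt}|^2dt,\qquad \tau=\int_0^\infty\beta(t)\,dt$$
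are finite, where $\beta(t)$ is the maximum of $|c'e^{-Lt}|_1$ over zero-sum $c'$ with $|c'|_1=1$. Since $e^{-Lt}$ is a stochastic matrix, $\beta\le1$.

## II. Problem formulation

The agents are
$$\dot x_i=Ax_i+Bu_i+E\omega_i,\qquad y_i=Cx_i,\qquad i=1,\dots,N,\tag{2}$$
with state $x_i\in\mathbb R^n$ and disturbance $\omega_i$. As in [1], all agents run the same finite-dimensional protocol
$$\dot x_{i,c}=A_cx_{i,c}+B_c\zeta_i+C_c\hat\zeta_i,\qquad u_i=F_cx_{i,c},\qquad \xi_i=H_cx_{i,c}\in\mathbb R^n,\tag{3}$$
where
$$\zeta_i=\sum_ja_{ij}(y_i-y_j),\qquad\hat\zeta_i=\sum_ja_{ij}(\xi_i-\xi_j).$$
The *local disagreement* of agent $i$ is
$$z_i=\sum_ja_{ij}(x_i-x_j).$$
Symbols without an agent index denote stacked vectors, and $T_{\omega v}$ is the transfer matrix from $\omega$ to a signal $v$.

A protocol is *admissible* if, for $\omega=0$, it yields $x_i-x_j\to0$ for all $i,j$, all initial conditions and all graphs in $\mathbb G$.

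**Problem 1** (scale-free $H_2$ almost state synchronization [1]). Find admissible protocols (3), indexed by $\rho\ge1$, such that $\|T_{\omega(x_i-x_j)}\|_{H_2}\to0$ as $\rho\to\infty$, for each graph in $\mathbb G$ and all $i,j$.

**Problem 2** (graph-uniform version). Find a solution of Problem 1 with the following further property. For each $\gamma>0$ there is $\rho^*$, depending only on $\gamma$ and the agent model, such that
$$\|T_{\omega z_i}\|_{H_2}\le\gamma\,(d_i+\sqrt{d_i})\tag{4}$$
for all $\rho\ge\rho^*$, all graphs in $\mathbb G$ and all $i$.

**Remark 1.** Suppose all agents are driven by independent unit white noises and all nonzero weights are at least one. Then (4) keeps every agent that has neighbors within RMS distance $2\gamma$ of their weighted average, however large the network. Uniform smallness of all pairwise differences is impossible unless $E=0$, as Lemmas 2 and 3 will show.

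## III. $H_2$ almost state synchronization: solvability conditions and protocol design

We use the following conditions.

- **(a)** $(A,B)$ is stabilizable and $(C,A)$ is detectable.
- **(b)** $A$ has no eigenvalue with positive real part.
- **(c)** $\operatorname{im}E\subseteq\operatorname{im}B$.
- **(d)** $\ker C(sI-A)^{-1}E=\ker E$ over $\mathbb C$, whenever $\operatorname{Re}s>0$.
- **(e)** $e^{At}E$ is bounded on $t\ge0$.

Let $r$ be the largest order of a pole of $(sI-A)^{-1}E$ on the imaginary axis, with $r=0$ if there is none. Under (b), condition (e) is equivalent to $r\le1$.

### A. Full-state coupling

For $C=I$, detectability and (d) are automatic. Here we show that the protocol of [1] already has the uniform property whenever any protocol does.

> **Protocol 1 (full-state coupling, from [1]).** Let $P>0$ solve
> $$A^TP+PA-PBB^TP+I=0.\tag{5}$$
> For $\rho\ge1$, set
> $$\dot\chi_i=A\chi_i+Bu_i+\rho(\zeta_i-\hat\zeta_i),\qquad u_i=-\rho B^TP\chi_i,\qquad\xi_i=\chi_i.$$

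**Theorem 1.** *Consider the MAS (2) with $C=I$.*

1. *Problem 2 is solvable if and only if (a), (b), (c) and (e) hold.*
2. *In that case Protocol 1 solves it. There is $M_0$, depending only on $(A,B,E)$, such that*
$$\|T_{\omega z_i}\|_{H_2}\le M_0\,\rho^{-1/2}(d_i+\sqrt{d_i})$$
*for all $\rho\ge1$, all graphs in $\mathbb G$ and all $i$.*

The proof uses three lemmas, none of which assumes $C=I$.

**Lemma 1.** *For every weighted directed graph and every node $i$,*
$$\int_0^\infty|\ell_ie^{-Lt}|^2dt\le d_i .$$

*Proof.* For $\alpha>0$, put $L_\alpha=L+\alpha I$ and
$$X=\int_0^\infty e^{-L_\alpha t}e^{-L_\alpha^Tt}dt,\qquad Y=L_\alpha X,\qquad\Omega=Y-Y^T.$$
The Lyapunov equation for $X$ reads $Y+Y^T=I$. Multiplying it on the left by $L_\alpha$ gives $L_\alpha Y+YL_\alpha^T=L_\alpha$. Subtracting the transpose gives
$$L_\alpha\Omega+\Omega L_\alpha^T=L-L^T.$$
Since $\Omega$ has zero diagonal, the $(i,j)$ entry for $i\ne j$ is
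$$(d_i+d_j+2\alpha)\Omega_{ij}=\sum_{k\ne j}a_{ik}\Omega_{kj}+\sum_{k\ne i}a_{jk}\Omega_{ik}+a_{ji}-a_{ij}.$$
Suppose $\sigma=\max|\Omega_{ij}|>1$. At a maximizing pair,
$$(d_i+d_j+2\alpha)\sigma\le(d_i-a_{ij})\sigma+(d_j-a_{ji})\sigma+a_{ij}+a_{ji}\le(d_i+d_j)\sigma,$$
which is a contradiction. Hence $|\Omega_{ij}|\le1$ for all $i,j$.

Now $L_\alpha XL_\alpha^T=L_\alpha Y^T=\frac12L_\alpha(I-\Omega)$. Its $i$-th diagonal entry gives
$$\int_0^\infty|\mathbf e_iL_\alpha e^{-L_\alpha t}|^2dt=\frac12\Big(d_i+\alpha+\sum_ka_{ik}\Omega_{ki}\Big)\le d_i+\frac\alpha2 .$$
Let $\alpha\downarrow0$ and apply Fatou's lemma. ∎

Equality holds for two nodes joined by one directed edge. For undirected graphs the integral is simply $d_i/2$.

The next lemma rests on the finite speed at which information crosses a chain, an obstruction familiar from string stability [11].

**Lemma 2.** *Assume (b), and apply any fixed protocol (3) to the directed paths. Then*
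$$\liminf_{N\to\infty}\|T_{\omega(x_N-x_1)}\|_{H_2}^2\ge\int_0^\infty\|e^{At}E\|_F^2dt.$$
*If $r\ge1$, there is also $c_0>0$ such that $\max_i\|T_{\omega z_i}\|_{H_2}\ge c_0N^{r-3/2}$ for all large $N$.*

*Proof.* The closed-loop matrix is $\mathbf A=I\otimes A_0+L\otimes A_1$, where
$$A_0=\begin{pmatrix}A&BF_c\\0&A_c\end{pmatrix},\qquad A_1=\begin{pmatrix}0&0\\B_cC&C_cH_c\end{pmatrix}.\tag{6}$$
It is block bidiagonal, with norm at most $a=1+\|A_0\|+2\|A_1\|$. The $(N,1)$ block of $\mathbf A^k$ vanishes for $k<N-1$. For $0\le t\le t_N=(N-1)/(6a)$, the $(N,1)$ block of $e^{\mathbf At}$ therefore has norm at most
$$\sum_{k\ge N-1}\frac{(at)^k}{k!}\le\sum_{k\ge N-1}2^{-k}=2^{2-N}.$$
Agent 1 receives no signals, so the impulse response from $\omega_1$ to $x_1$ is $e^{At}E$. Consequently
$$\|T_{\omega(x_N-x_1)}\|_{H_2}\ge\Big(\int_0^{t_N}\|e^{At}E\|_F^2dt\Big)^{1/2}-2^{2-N}\sqrt{t_N}\,\|E\|_F .$$
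This proves the first claim.

If $r\ge1$, then $e^{At}E=t^{r-1}\big(\sum_\mu e^{\mu t}E_\mu+o(1)\big)$, with distinct imaginary $\mu$ and some $E_\mu\ne0$. The last integral is thus asymptotic to $t_N^{2r-1}\sum_\mu\|E_\mu\|_F^2/(2r-1)$. Since $x_N-x_1=z_2+\dots+z_N$, the triangle inequality gives the second claim. ∎

**Lemma 3.** *If an admissible protocol exists, then (a) and (b) hold. If Problem 1 is solvable, then (c) and (d) hold as well.*

*Proof.* Take two agents and one edge of weight $a_{21}=\lambda>0$. The difference $(\bar x,\bar x_c)$ of their states has system matrix $A_0+\lambda A_1$. Admissibility gives $\bar x\to0$ for all initial conditions, so
$$\Theta_\lambda(s)=(I\;\;0)(sI-A_0-\lambda A_1)^{-1}$$
has no poles in $\operatorname{Re}s\ge0$.

(a) If $v^*A=\mu v^*$ and $v^*B=0$, then $v^*\bar x(t)=e^{\mu t}v^*\bar x(0)$. If $Av=\mu v$ and $Cv=0$, then $(e^{\mu t}v,0)$ is a solution. In both cases $v\neq0$ forces $\operatorname{Re}\mu<0$.

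(b) As in [1], let $\lambda\downarrow0$. The first block of $\Theta_\lambda$ tends to $(sI-A)^{-1}$, uniformly on any circle in $\operatorname{Re}s>0$ that avoids the spectrum of $A_0$. Its integral around the circle is zero, so the integral of $(sI-A)^{-1}$ is zero too. Hence the circle encloses no eigenvalue of $A$.

Now take $\lambda=1$, and let $T=\Theta_1\binom E0$ be the transfer matrix from $\omega_2$ to $\bar x$. Along a solution of Problem 1, (1) gives $T(s)\to0$ at each point of $\operatorname{Re}s>0$.

(c) If $v^TB=0$, then $v^T(sI-A)T(s)=v^TE$. Hence $v^TE=0$.

(d) Let $\operatorname{Re}s>0$, $x_0=(sI-A)^{-1}Ew$ and $Cx_0=0$. Then $(sI-A_0-A_1)\binom{x_0}0=\binom{Ew}0$, so $T(s)w=x_0$ for every $\rho$. Hence $x_0=0$ and $Ew=0$. ∎

*Proof of Theorem 1.* We begin with sufficiency. Put $A_\rho=A-\rho BB^TP$. By (5),
$$A_\rho^TP+PA_\rho=-I-(2\rho-1)PBB^TP,\tag{7}$$
so $A_\rho$ is Hurwitz. With $\varepsilon=x-\chi$, the closed loop is
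$$\begin{aligned}\dot x&=(I\otimes A_\rho)x+\rho(I\otimes BB^TP)\varepsilon+(I\otimes E)\omega,\\ \dot\varepsilon&=(I\otimes A-\rho L\otimes I)\varepsilon+(I\otimes E)\omega.\end{aligned}$$
By (b), $A-\rho\lambda I$ is Hurwitz whenever $\operatorname{Re}\lambda>0$. For $\omega=0$, the differences of the $\varepsilon_i$, and then those of the $x_i$, therefore tend to zero. The protocol is admissible.

Equation (7) implies $A_\rho P^{-1}+P^{-1}A_\rho^T+\rho BB^T\le0$. Using (c), we obtain
$$\|(sI-A_\rho)^{-1}E\|_{H_2}^2\le\rho^{-1}\|B^+E\|^2\operatorname{tr}P^{-1}.\tag{8}$$

Next we show that $\|\rho(sI-A_\rho)^{-1}B\|_{H_\infty}$ is bounded over $\rho\ge1$. Let $sp=A_\rho p+\rho Bv$ with $s$ imaginary. Multiplying by $p^*P$, taking real parts and using (7) gives
$$(2\rho-1)|B^TPp|^2\le2\rho|B^TPp||v|,$$
so $|B^TPp|\le2|v|$. Write $p=p_0+Bh$ with $h=(B^TPB)^+B^TPp$, so that $B^TPp_0=0$. Multiplying the equation for $p$ by $p_0^*P$, taking real parts and using (5) gives
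$$0=-\tfrac12|p_0|^2+\operatorname{Re}\,p_0^*PABh.$$
Thus $|p_0|\le2\|PAB\||h|$, and $|p|$ is at most a fixed multiple of $|v|$.

For zero-sum $c$, the impulse response from $\omega$ to $(c\otimes I)\varepsilon$ is $(ce^{-\rho Lt})\otimes(e^{At}E)$. Its squared $L_2$ norm is at most $\rho^{-1}\mathcal R(c)\sup_t\|e^{At}E\|_F^2$, which is finite by (e). Combining these bounds gives
$$\|(c\otimes I)T_{\omega x}\|_{H_2}\le M_1\rho^{-1/2}\big(|c|+\mathcal R(c)^{1/2}\big),$$
where $M_1$ depends only on $(A,B,E)$. The choice $c=\mathbf e_i-\mathbf e_j$ shows that Problem 1 is solved. The choice $c=\ell_i$, together with Lemma 1, proves item 2.

For necessity, Lemma 3 gives (a)–(c). On directed paths, (4) bounds every $\|T_{\omega z_i}\|_{H_2}$ by $2\gamma$, so Lemma 2 forces $r\le1$. ∎

### B. Partial-state coupling

An observer can inject noise into parts of a Jordan chain of $A$ that $E$ does not excite. To prevent this from spoiling uniformity, we add a gain matrix $D$ and a filter $\Delta$ to the architecture of [1].

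Write $A=SJS^{-1}$ with $J$ in upper Jordan form. Choose real chains for real eigenvalues and conjugate chains for conjugate eigenvalues. Define the real matrix $D$ by letting $S^{-1}DS$ have the block $\operatorname{diag}(1,\dots,k)$ in place of each Jordan block of size $k$.

Let a real observer gain $K$ be given. For each eigenvalue $\mu$ on the imaginary axis, define a polynomial matrix $\Delta^\mu$ as follows. In each Jordan block of $\mu$, of size $k$, denote the rows of $S^{-1}K$ by $K_b$, and give $S^{-1}\Delta^\mu$ the rows
$$\Delta^\mu_1=0,\qquad\Delta^\mu_{b+1}=K_b+(s-\mu)\Delta^\mu_b\quad(1\le b<k).\tag{9}$$
All other rows are zero.

These data are symmetric under conjugation. Hermite interpolation therefore gives a real, strictly proper $\Delta_0$, with poles only at $-1$, such that $\Delta_0-\Delta^\mu=O((s-\mu)^n)$ at each such $\mu$. For $\kappa>0$, put
$$\Delta(s)=\Big[1-\prod_\mu\Big(\frac{s-\mu}{s-\mu+\kappa}\Big)^n\Big]\Delta_0(s).$$
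This filter is real and stable, and it satisfies the same interpolation conditions. On the imaginary axis the bracket is bounded by 2 and tends to zero almost everywhere as $\kappa\downarrow0$. By dominated convergence,
$$\|\Delta\|_{H_2}\to0\quad\text{as }\kappa\downarrow0.\tag{10}$$
If $A$ is diagonalizable, then $D=I$ and we can take $\Delta=0$.

> **Protocol 2 (partial-state coupling).** Let $(A_\Delta,B_\Delta,C_\Delta)$ be a minimal realization of $\Delta$, and set
> $$\begin{aligned}\dot{\hat x}_i&=A\hat x_i+BF\hat\zeta_i+K(\zeta_i-C\hat x_i),\\ \dot v_i&=A_\Delta v_i+B_\Delta(\zeta_i-C\hat x_i),\\ \dot\chi_i&=A\chi_i+Bu_i+gD(\hat x_i+C_\Delta v_i-\hat\zeta_i),\\ u_i&=F\chi_i,\qquad \xi_i=\chi_i.\end{aligned}\tag{11}$$
> Write $G=(sI-A-BF)^{-1}BF$ and $U=(sI-A+KC)^{-1}E$. Given $\rho\ge1$, choose the parameters in this order.
>
> 1. Take $F=-fB^TP$, with $P$ from (5) and $f\ge1$ so large that $\|(sI-A-BF)^{-1}E\|_{H_2}\le1/(3\rho)$.
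> 2. Take $K=\delta^{-1}Q_\delta C^T$, where $Q_\delta>0$ solves
> $$AQ_\delta+Q_\delta A^T+EE^T+\delta I-\delta^{-1}Q_\delta C^TCQ_\delta=0,\tag{12}$$
> with $\delta>0$ so small that $\|GU\|_{H_2}\le1/(3\rho)$.
> 3. Take $\kappa$ so small that $\|G\Delta CU\|_{H_2}\le1/(3\rho)$.
> 4. Take $g=\max\{1,\rho^2M^2\}$, where $M$ is the graph-independent constant in (17) below.

**Theorem 2.** *Consider the MAS (2).*

1. *Problem 1 is solvable if and only if (a)–(d) hold.*
2. *Problem 2 is solvable if and only if (a)–(e) hold.*
3. *Under (a)–(d), Protocol 2 solves Problem 1. For all $\rho\ge1$, all graphs in $\mathbb G$ and all $i$, it satisfies*
$$\|T_{\omega z_i}\|_{H_2}\le\begin{cases}\rho^{-1}\big(|\ell_i|+\sqrt{d_i}\big),&r\le1,\\[2pt] \rho^{-1}\big(|\ell_i|+\sqrt{d_i}+2(1+\tau)^{r-3/2}\big),&r\ge2.\end{cases}\tag{13}$$
4. *Under (a)–(d) with $r\ge2$, Protocol 2 gives $\max_i\|T_{\omega z_i}\|_{H_2}=O(N^{r-3/2})$ on directed paths. No fixed protocol (3) achieves a smaller order.*

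Step 2 of the design relies on a perfect-filtering result of the kind known from cheap control and almost disturbance decoupling [13], [14]. We include a proof because zeros on the imaginary axis matter here.

**Lemma 4.** *Under (a), (b) and (d), $\|U\|_{H_2}\to0$ as $\delta\downarrow0$.*

*Proof.* Equation (12) is the Kalman filter equation for noise intensities $EE^T+\delta I$ and $\delta I$. By standard theory [15], $A-KC$ is Hurwitz, $Q_\delta$ is nondecreasing in $\delta$, and $\|U\|_{H_2}^2\le\operatorname{tr}Q_\delta$.

Suppose $Q_0=\lim_{\delta\downarrow0}Q_\delta$ is nonzero, and write $Q_0=ZZ^T$ with $Z$ of full column rank. Multiplying (12) by $\delta$ and taking the limit gives $CZ=0$. Equation (12) also gives
$$W:=AQ_0+Q_0A^T+EE^T\ge0.$$
If $Z^Tv=0$ and $E^Tv=0$, then $v^TWv=0$, so $0=Wv=ZZ^TA^Tv$. It follows that
$$AZ=Z\Lambda+EY$$
for some real $\Lambda$ and $Y$.

No such $\Lambda$ has an eigenvalue with positive real part. Indeed, let $\Lambda h=sh$ with $\operatorname{Re}s>0$. Then $(sI-A)Zh=-EYh$ and $CZh=0$. Condition (d) gives $EYh=0$, and (b) then gives $h=0$. In particular, $\operatorname{tr}\Lambda\le0$.

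If $Zh=Ew\ne0$ for real $h,w$, then $(\Lambda+thh^T,\,Y-twh^T)$ is another such pair, and its first matrix has positive trace for large $t$. Hence $\operatorname{im}Z\cap\operatorname{im}E=\{0\}$, and there is $\Pi$ with $\Pi Z=I$ and $\Pi E=0$.

The matrix $\Pi W\Pi^T=\Lambda+\Lambda^T$ is positive semidefinite with nonpositive trace, so it is zero. Therefore $0=W\Pi^T=AZ-Z\Lambda$. Since $\Lambda$ is skew-symmetric and $CZ=0$, this contradicts detectability. ∎

*Proof of Theorem 2.* Assume (a)–(d). The first three design steps are possible by (8), Lemma 4 and (10).

*Step 1: the closed loop.* Put $\varepsilon=x-\chi$ and $\eta=(L\otimes I)x-\hat x$. Then
$$\begin{aligned}\dot\eta&=[I\otimes(A-KC)]\eta+(L\otimes E)\omega,\\ \dot v&=(I\otimes A_\Delta)v+(I\otimes B_\Delta C)\eta,\\ \dot\varepsilon&=(I\otimes A-gL\otimes D)\varepsilon+g(I\otimes D)[\eta-(I\otimes C_\Delta)v]+(I\otimes E)\omega,\\ \dot x&=[I\otimes(A+BF)]x-(I\otimes BF)\varepsilon+(I\otimes E)\omega.\end{aligned}$$
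For $\omega=0$, both $\eta$ and $v$ tend to zero. In the Jordan basis, $A-g\lambda D$ is triangular with diagonal entries $\mu-gb\lambda$, where $\operatorname{Re}\mu\le0$ and $b\ge1$. It is therefore Hurwitz for $\operatorname{Re}\lambda>0$. So the differences of the $\varepsilon_i$ and of the $x_i$ tend to zero, and the protocol is admissible.

Define the stable transfer matrices
$$V=(I-\Delta C)U,\qquad \Phi=E-(sI-A)V=[K+(sI-A)\Delta]\,CU.\tag{14}$$
For zero initial conditions, $\eta-(I\otimes C_\Delta)v=(L\otimes V)\omega$. Hence $T_{\omega\varepsilon}=I\otimes V+\Xi$, where
$$\Xi=(sI-I\otimes A+gL\otimes D)^{-1}(I\otimes\Phi).$$
It follows that
$$T_{\omega x}=I\otimes T_0-(I\otimes G)\Xi,\qquad T_0=(sI-A-BF)^{-1}E-GV.\tag{15}$$
By the choice of parameters, $\|T_0\|_{H_2}\le1/\rho$.

*Step 2: decomposition of $\Xi$.* Fix a Jordan block with eigenvalue $\mu$ and size $k$. Let $S_b$ be the corresponding columns of $S$, and $\Phi_b$ the corresponding rows of $S^{-1}\Phi$. Put
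$$R_b=[(s-\mu)I+gbL]^{-1}.$$
By back substitution, this block contributes
$$\sum_{1\le a\le b\le k}(R_aR_{a+1}\cdots R_b)\otimes(S_a\Phi_b)$$
to $\Xi$.

Let $\bar r=\max\{r,1\}$. We claim that $(s-\mu)^{-j}\Phi_b$ is stable for $0\le j\le b-\bar r$. This is clear if $\operatorname{Re}\mu<0$. If $\mu$ is imaginary, (9) and (14) show that $\Phi_b$ vanishes to order at least $n$ at $\mu$ for $b<k$. Moreover,
$$(sI-A)^{-1}\Phi=(sI-A)^{-1}E-V$$
has a pole of order at most $r$ at $\mu$. In Jordan coordinates, its first row in this block is $\sum_b(s-\mu)^{-b}\Phi_b$. The terms with $b<k$ are analytic at $\mu$, so $\Phi_k$ vanishes to order at least $k-r$. This proves the claim.

The matrices $R_b$ commute, and for $a\ne b$,
$$(s-\mu)R_aR_b=\frac{bR_b-aR_a}{b-a},\qquad LR_aR_b=\frac{R_a-R_b}{g(b-a)}.\tag{16}$$
Suppose a product $R_a\cdots R_b$ has $\bar r+j$ factors with $j>0$. Then $j\le b-\bar r$. We may thus extract $(s-\mu)^j$ from $\Phi_b$ and use the first identity in (16) $j$ times, removing one factor each time.

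Consequently, $\Xi$ is a finite sum of terms
$$(R_{b_1}\cdots R_{b_q})\otimes\Psi,\qquad 1\le q\le\bar r,\quad b_1<\dots<b_q.$$
The factors in each term share one $\mu$, and each $\Psi$ is stable and proper, possibly with complex coefficients. Neither the indices nor the matrices $\Psi$ depend on $g$, $L$ or $N$. From (15), for every zero-sum $c$,
$$\|(c\otimes I)T_{\omega x}\|_{H_2}\le|c|\,\|T_0\|_{H_2}+M\max\|cR_{b_1}\cdots R_{b_q}\|_{H_2},\qquad M=\sqrt n\sum\|G\Psi\|_{H_\infty},\tag{17}$$
where the maximum and the sum run over these terms.

*Step 3: network estimates.* We claim that
$$\|cR_b\|_{H_2}\le(\mathcal R(c)/g)^{1/2},\tag{18}$$
$$\|cR_{b_1}\cdots R_{b_q}\|_{H_2}\le|c|_1(\tau/g)^{q-1/2},\tag{19}$$
$$\|\ell_iR_{b_1}\cdots R_{b_q}\|_{H_2}\le(2/g)(\tau/g)^{q-3/2}\qquad(q\ge2).\tag{20}$$
The shift by $\mu$ multiplies impulse responses by $e^{\mu t}$, whose modulus is at most one. We may therefore take $\mu=0$. Then (18) follows by rescaling time.

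For a function $\varphi$ whose values are zero-sum rows, put $\|\varphi\|_*=(\int_0^\infty|\varphi(t)|_1^2dt)^{1/2}$. This dominates the $L_2$ norm. Convolution with $e^{-gbLt}$ preserves zero sums and, by Young's inequality, multiplies $\|\cdot\|_*$ by at most $\tau/g$. Since $\beta^2\le\beta$, we also have $\|ce^{-gb_1Lt}\|_*\le|c|_1(\tau/g)^{1/2}$. This proves (19).

By the second identity in (16), the impulse response of $\ell_iR_{b_1}R_{b_2}$ is
$$\frac{c_t\,e^{-gb_1Lt}}{g(b_2-b_1)},\qquad c_t=\mathbf e_i\big(I-e^{-g(b_2-b_1)Lt}\big).$$
Here $c_t$ is zero-sum and $|c_t|_1\le2$. The response thus has $\|\cdot\|_*$ at most $(2/g)(\tau/g)^{1/2}$. The remaining $q-2$ convolutions give (20).

*Step 4: sufficiency.* Recall that $g\ge1$ and $Mg^{-1/2}\le1/\rho$. By (17) and (19),
$$\|T_{\omega(x_i-x_j)}\|_{H_2}\le\rho^{-1}\big(\sqrt2+2(1+\tau)^{\bar r-1/2}\big),$$
so Problem 1 is solved.

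Now take $c=\ell_i$ in (17). Use (18) and Lemma 1 for $q=1$, and (20) for $q\ge2$. This gives (13). Under (e), only $q=1$ occurs, and Problem 2 is solved with $\rho^*=\max\{1,\sqrt2/\gamma\}$.

On the directed path, $(e^{-Lt})_{ij}=e^{-t}t^{i-j}/(i-j)!$ for $2\le j\le i$, and the entries with $j>i$ vanish. The $\ell_1$ norm of a zero-sum row is at most twice that of its last $N-1$ entries. Hence
$$\beta(t)\le2e^{-t}\sum_{k=0}^{N-2}\frac{t^k}{k!},\qquad\tau\le2(N-1).$$
With (13), this gives the upper bound in item 4.

*Step 5: necessity.* Lemma 3 gives (a)–(d). Lemma 2 shows that Problem 2 also requires (e), and it gives the lower bound in item 4. ∎

**Remark 2.** On a connected undirected graph, $\mathcal R(\mathbf e_i-\mathbf e_j)$ is half the effective resistance between $i$ and $j$. For an edge it is at most $1/(2a_{ij})$. Under (a)–(e), inequalities (17) and (18) therefore control each edge separately:
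$$\|T_{\omega(x_i-x_j)}\|_{H_2}\le\rho^{-1}\big(\sqrt2+(2a_{ij})^{-1/2}\big).$$

The construction also identifies the best uniform level when (c) or (d) fails. For a single agent that measures its own output, let $\gamma^*$ be the infimum of $\|T_{\omega_ix_i}\|_{H_2}$ over strictly proper, internally stabilizing linear controllers.

**Corollary 1.** *Under (a), (b) and (e),*
$$\inf_{\text{admissible protocols}}\;\;\sup_{\mathcal G\in\mathbb G,\;i:\,d_i\ge1}\frac{\|T_{\omega z_i}\|_{H_2}}{|\ell_i|}=\gamma^*.$$

*Proof.* Take a controller whose cost is close to $\gamma^*$. Add a small input penalty, and small independent noises on all states and measurements. This changes its cost arbitrarily little. The resulting regular LQG problem has an observer-based optimal controller with $A+BF$ and $A-KC$ Hurwitz [15], and removing the added terms does not increase that controller's cost. Hence there are such $F,K$ with $\|(sI-A-BF)^{-1}E-GU\|_{H_2}$ arbitrarily close to $\gamma^*$.

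Use these gains in (11). The proofs of admissibility, (17) and (18) did not use (c), (d) or the special form of $F$ and $K$. Since $\sqrt{d_i}\le|\ell_i|$ for $d_i\ge1$, Lemma 1 bounds the supremum by $\|T_0\|_{H_2}+Mg^{-1/2}$. Choosing first $\kappa$ small and then $g$ large proves the upper bound.

For the lower bound, take the two-agent graph of Lemma 3 with $\lambda=1$. There $\|T_{\omega z_2}\|_{H_2}/|\ell_2|=\|T\|_{H_2}$, and $T$ is the closed loop of one agent with a strictly proper controller. Since $\bar x\to0$ for all initial conditions, the spectral subspace of $A_0+A_1$ for $\operatorname{Re}s\ge0$ has the form $\{0\}\times\mathcal N$. Thus $\mathcal N$ is invariant under $A_c+C_cH_c$, and $BF_c\mathcal N=0$. Replace $F_c$ by $B^+BF_c$ and pass to the quotient by $\mathcal N$. This gives an internally stabilizing controller with the same $T$, so $\|T\|_{H_2}\ge\gamma^*$. ∎

## IV. Examples

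*Case I: an oscillator with velocity measurement.* Let
$$A=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad B=E=\begin{pmatrix}0\\1\end{pmatrix},\qquad C=\begin{pmatrix}0&1\end{pmatrix}.$$
The transfer function $C(sI-A)^{-1}E=s/(s^2+1)$ has a zero at the origin. The agent is thus not minimum phase in the usual sense, which requires all zeros to lie in the open left half plane.

The partial-state design of [1] needs a solution $Q>0$ of
$$AQ+QA^T+EE^T-\delta^{-2}QC^TCQ+\rho^2Q^2=0.$$
After multiplication by $Q^{-1}$ on both sides, the $(1,1)$ entry reads $((Q^{-1})_{12}-1)^2=1-\rho^2$. So that design does not exist for any $\rho>1$.

Nevertheless, (a)–(e) hold. In (11), take $D=I$, $\Delta=0$, $F=-fB^T$, $K=f^3B$ and $g=f^3$, with $f\ge2$. Direct computation gives
$$\|(sI-A-BF)^{-1}E\|_{H_2}=f^{-1/2},\qquad\|U\|_{H_2}=f^{-3/2},\qquad\|G\|_{H_\infty}=f.$$
Also $\Phi=E\,f^3s/(s^2+f^3s+1)$, where the scalar factor has $H_\infty$ norm one, and $|e^{At}E|=1$. By (15) and Lemma 1,
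$$\|T_{\omega z_i}\|_{H_2}\le f^{-1/2}\big(2|\ell_i|+\sqrt{d_i}\big)$$
at every agent of every graph in $\mathbb G$.

*Case II: the triple integrator simulated in [1].* Here (a)–(d) hold and $r=3$. Problem 1 is solvable, but Problem 2 is not. On directed paths, every fixed protocol (3) has a largest local error of order at least $N^{3/2}$, and Protocol 2 attains this order.

## V. Conclusion

For the linear collaborative protocols (3) on fixed directed graphs with a spanning tree, scale-free $H_2$ almost state synchronization is solvable exactly under (a)–(d). The local accuracy can be prescribed independently of the graph exactly when, in addition, $e^{At}E$ is bounded. If only this last condition fails, the pole order $r$ determines the optimal growth $N^{r-3/2}$ on directed paths. Measurement noise, time-varying graphs and protocols without the additional exchange are not treated here.
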